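\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\st}{\mathrm{s}}
\newcommand{\km}{k_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}

\begin{document}

\title{Dispatchable Current Source Virtual Oscillator Networks:
Global Stability under Explicit Damping and Gain Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dispatchable current source virtual oscillator control (dCVOC) is a
grid-following control whose global stability has been studied for one
converter, a static line and an unspecified small integral gain. This
paper treats any number of heterogeneous, current-limited dCVOC
converters on a stable linear network, which may be dynamic. Current
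loops are ideal, set-points are constant, and the inductance matrix seen
by the controllers, if any, is Hermitian and smaller than the inverse
proportional gains. Under a damping condition on the network impedance
and an explicit gain bound that does not contain the number of
converters, the currents converge from every initial state. If no
steady-state current is zero, the equilibrium is globally asymptotically
stable. For reciprocal networks with a common rotation angle, the
damping condition is necessary, apart from its boundary case, if all
reactive set-points and voltage sags are to be tolerated. The constant
in the gain bound cannot be enlarged by a factor of 2.6.
\end{abstract}

\section{Introduction}

Wind and solar plants consist of many grid-following (GFL) converters
that share a collector network and often a weak grid connection. Each
converter synchronizes to a voltage that the other converters help to
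produce. A fault can therefore drive the whole plant into current
saturation and out of synchronism~\cite{wang}. A useful stability
guarantee has to cover the converters together, with their limits, from
any post-fault state.

For conventional phase-locked loops (PLLs), recent multi-converter
analyses estimate a region of attraction by small-gain
arguments~\cite{qu} or local energy functions~\cite{tang}. An almost
global result is available for one converter with an adaptive
PLL~\cite{zonetti}. More is known for grid-forming converters. Networks
under dispatchable virtual oscillator control (dVOC) are almost globally
stable under parametric conditions~\cite{colombino}, also with line
dynamics~\cite{gross}, and passivity gives decentralized conditions for
grid-connected plants~\cite{he}. See~\cite{huang} for a survey of such
certificates.

Zhuang, Huang, Xin, He, H\"aberle and D\"orfler~\cite{zhuang} introduced
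dCVOC as the GFL dual of dVOC, and theirs is the closest earlier work.
Their Proposition~III.1 states that one converter behind a static line
is globally asymptotically stable if its virtual active power exceeds
the virtual line losses and its integral gain is below some threshold.
They do not quantify the threshold, and they leave multi-converter
systems for future work. We know of no global result for more than one
dCVOC converter.

The obstacle is the PLL integrator, which dVOC does not have. General
low-gain results~\cite{simpson,cothren} use contraction of the slow
dynamics. In dCVOC the integrator error decays at a rate proportional to
the current magnitude. This rate has no positive lower bound, because a
large integrator error suppresses the current. The same issue affects
the singular perturbation argument of~\cite{zhuang}, whose Eq.~(21) uses
such a lower bound. Moreover, the vector field is discontinuous at zero
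current and at the current limit.

We avoid singular perturbations and construct Lyapunov functions for the
full nonsmooth system, leaving the controller unchanged. The main new
tool is a storage function for the integrator that grows only linearly
and satisfies an exact dissipation identity down to zero current. It
gives a gain bound for networks that does not contain their size
(Proposition~\ref{p:main}). For networks without internal states, a
second bound depends on the size but not on the reactive set-points or
the grid voltage. We then show in what sense the damping condition is
necessary (Proposition~\ref{p:nec}) and limit the room for improving the
constants (Proposition~\ref{p:tight}). Table~\ref{t:cmp} summarizes the
comparison.

\begin{table}
\centering
\caption{The comparison of stability results for dCVOC}
\label{t:cmp}
\footnotesize
\begin{tabular}{lll}
\hline\hline
 & Ref.~\cite{zhuang} & This paper\\
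\hline
Converters & one & any number, heterogeneous\\
Network & static line & linear, satisfying \eqref{e:standing}\\
Integral gain & small enough & bound \eqref{e:A} or \eqref{e:B}\\
Converse results & none & Props.~\ref{p:nec} and \ref{p:tight}\\
\hline\hline
\end{tabular}
\end{table}

\section{The Model of a dCVOC Network}

We write $\ip{a}{b}=\Re(a^{\mathsf H}b)$ and
$\He A=(A+A^{\mathsf H})/2$. An overline denotes conjugation, and
$\|\cdot\|$ is the Euclidean or spectral norm.

\subsection{The Converters}

Consider $n$ converters in a balanced system, in the frame rotating at
the constant grid frequency $\omega_g$. Converter $m$ has terminal
voltage $u_m\in\mathbb C$ and injects the current $i_m=r_me_m$, where
$r_m=|i_m|$ and $e_m=e^{\jj(\theta_m-\omega_gt)}$. Given its rotation
angle $\varphi_m$, put
\[
v_m=e^{\jj(\pi/2-\varphi_m)}u_m,\qquad
p_{\varphi,m}+\jj q_{\varphi,m}=v_m/i_m .
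\]
Its constant set-point is
\[
S_m=p^{\rm ref}_{\varphi,m}+\jj q^{\rm ref}_{\varphi,m}
=e^{\jj(\pi/2-\varphi_m)}
\frac{p_{{\rm ref},m}+\jj q_{{\rm ref},m}}{i_{{\rm ref},m}^2}.
\]
We call $p^{\rm ref}_{\varphi,m}$ and $q^{\rm ref}_{\varphi,m}$ the
active and reactive set-points. With an ideal current loop, nominal
frequency $\omega_0$ and gains $k_{p,m},k_{I,m}>0$, the dCVOC law
of~\cite{zhuang} is
\begin{equation}\label{e:dcvoc}
\begin{aligned}
\dot\theta_m&=\omega_0+k_{p,m}(q_{\varphi,m}-q^{\rm ref}_{\varphi,m})
+\zeta_m,\\
\dot\zeta_m&=k_{I,m}\,r_m(q_{\varphi,m}-q^{\rm ref}_{\varphi,m}),\\
\dot r_m/r_m&=k_{p,m}(p_{\varphi,m}-p^{\rm ref}_{\varphi,m}-\lambda_m).
\end{aligned}
\end{equation}
The multiplier $\lambda_m$ stops the magnitude at its limit
$i_{\max,m}\in(0,\infty]$:
\begin{equation}\label{e:lim}
r_m\le i_{\max,m},\quad \lambda_m\ge0,\quad
\lambda_m=0\ \text{ if } r_m<i_{\max,m}.
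\end{equation}
Currents within the limits are called admissible.

\subsection{From One Line to a Network}

The network, including the rotations, is the linear system
\begin{equation}\label{e:net}
\dot\xi=F\xi+Bi,\qquad v=v_g+C\xi+Di+L\dot i ,
\end{equation}
with complex matrices and constant open-circuit voltages
$v_g\in\mathbb C^n$. Its rotated impedance is $G(s)+sL$, where
$G(s)=D+C(sI-F)^{-1}B$. We assume throughout that
\begin{equation}\label{e:standing}
\begin{gathered}
F\text{ is Hurwitz},\qquad L=L^{\mathsf H},\\
M:=\diag(k_{p,m}^{-1})-L\succ0 .
\end{gathered}
\end{equation}
A static network has no state $\xi$ and has $L=0$, so
\eqref{e:standing} holds for any topology, $R/X$ ratios and rotation
angles. A damped RLC network with terminal capacitors also has $L=0$. If
the converters feed inductors whose dynamics are retained, then
$L\neq0$, and $L$ is Hermitian when all $\varphi_m=\pi/2$. A radial RL
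network without shunts is of this kind and has no state $\xi$.

Define $x_m=(\zeta_m+\omega_0-\omega_g)/k_{p,m}$, which is called
$\omega_\Delta$ in~\cite{zhuang}. Let $T_m=k_{p,m}/k_{I,m}$,
$X=\diag(x_m)$, $\Lambda=\diag(\lambda_m)$ and $S=\diag(S_m)$. The first
and third equations of \eqref{e:dcvoc} combine to
\begin{equation}\label{e:cplx}
\dot i_m/k_{p,m}=v_m-S_mi_m+(\jj x_m-\lambda_m)i_m .
\end{equation}
The closed loop is therefore
\begin{equation}\label{e:cl}
\begin{aligned}
M\dot i&=v_g+C\xi+(D-S+\jj X-\Lambda)i,\\
\dot\xi&=F\xi+Bi,\\
T_m\dot x_m&=h_m:=\Im\big(\overline{e_m}\,(v_m-S_mi_m)\big).
\end{aligned}
\end{equation}
At $i_m=0$ the angle is undefined, and we allow any $e_m$ with
$|e_m|\le1$. A \emph{solution} is a locally Lipschitz $(i,\xi,x)$ that
satisfies \eqref{e:lim} and \eqref{e:cl} almost everywhere (a.e.) for
some measurable $\lambda_m$ and $e_m$. Our results concern all
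solutions, so uniqueness is not needed.

\section{The Stability Analysis of dCVOC Networks}

\subsection{The Steady State and Its Global Stability}

Define the \emph{damping margin}
\begin{equation}\label{e:mu}
\mu=\inf_{\omega\in\mathbb R}\lambda_{\min}
\big(\diag(p^{\rm ref}_{\varphi,m})-\He G(\jj\omega)\big).
\end{equation}
The damping condition is $\mu>0$. It asks the active set-points to
exceed the rotated network resistance at every frequency. It is the
matrix form of the loss condition in~\cite{zhuang} and a counterpart of
the passivity index condition for dVOC in~\cite{he}.

\begin{proposition}[Solutions and steady state]\label{p:basic}
Assume \eqref{e:standing} and $\mu>0$.
\begin{enumerate}
\item A solution starts from every state with admissible currents, and
every solution extends to $[0,\infty)$.
\item Exactly one pair $(i^\st,\Lambda^\st)$ satisfies \eqref{e:lim} and
\begin{equation}\label{e:eq}
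(S+\Lambda^\st-G(0))\,i^\st=v_g .
\end{equation}
The equilibria are the points $(i^\st,\xi^\st,x)$ with
$\xi^\st=-F^{-1}Bi^\st$ and $Xi^\st=0$.
\item There are finite $\rho_m$, independent of the integral gains, such
that every solution satisfies
\begin{equation}\label{e:rho}
\limsup_{t\to\infty}r_m(t)\le\rho_m .
\end{equation}
One may take $\rho_m=i_{\max,m}$ if this is finite. If there is no state
$\xi$, one may take $\rho_m=\min\{i_{\max,m},\chi\|v_g\|/\mu\}$, where
$\chi^2$ is the condition number of $M$.
\end{enumerate}
\end{proposition}

Fix bounds $\rho_m$ satisfying \eqref{e:rho}, let
$\km=\min_mk_{p,m}$, and put
\begin{gather*}
\kappa=\max_m\frac{k_{I,m}\,\rho_m}{k_{p,m}\,\km},\qquad
\ell=\km\|L\|,\\
\gamma=\sup_{\omega\in\mathbb R}\|S+\Lambda^\st-G(\jj\omega)\| .
\end{gather*}
For identical converters $\kappa=\epsilon\rho$, where
$\epsilon=k_I/k_p^2$ is the small parameter of~\cite{zhuang}.

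\begin{proposition}[Global stability of the network]\label{p:main}
Assume \eqref{e:standing} and $\mu>0$. Suppose that
\begin{equation}\label{e:A}
\kappa\,(\gamma+\mu\ell)<\mu^2 ,
\end{equation}
or that there is no state $\xi$ and
\begin{equation}\label{e:B}
\kappa\,\chi\,(1+\sqrt n)<\mu .
\end{equation}
Then $(i,\xi)\to(i^\st,\xi^\st)$ along every solution. If also
$i^\st_m\ne0$ for all $m$, then $(i^\st,\xi^\st,0)$ is globally
asymptotically stable, and each solution converges to it exponentially,
with a constant that depends on the solution.
\end{proposition}

The proofs are in Appendices~\ref{a:basic} and~\ref{a:main}. The number
of converters does not appear in \eqref{e:A}. Once bounds on $\mu$,
$\gamma$, $\ell$ and $\km$ are announced, each converter can check
\eqref{e:A} from its own gains and its own finite current limit. The
hypothesis $i^\st_m\neq0$ is mild. Since
$v^\st_m=(S_m+\lambda^\st_m)i^\st_m$, it holds whenever the steady-state
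terminal voltage is nonzero. It cannot be dropped, because otherwise the
equilibria are not isolated.

For the system of~\cite{zhuang}, with grid voltage $u_g$ and static line
impedance $Z_ge^{\jj\varphi_g}$, we have $S-D=\mu-\jj b$ with
\begin{align*}
\mu&=p^{\rm ref}_\varphi-Z_g\cos(\pi/2+\varphi_g-\varphi),\\
b&=Z_g\sin(\pi/2+\varphi_g-\varphi)-q^{\rm ref}_\varphi .
\end{align*}

\begin{corollary}[One converter]\label{c:one}
For one converter on a static line with $u_g>0$ and $\mu>0$, the
equilibrium is globally asymptotically stable if
\begin{equation}\label{e:one}
0<\epsilon<\max\Big\{\frac{\mu^2}{2u_g},\ \frac{\mu}{2i_{\max}}\Big\}.
\end{equation}
The same holds with the dynamics of the line inductance $L$ if
$\varphi=\pi/2$ and $k_pL<1$.
\end{corollary}

\begin{proof}
Here $n=\chi=1$, and $i^\st\ne0$ by \eqref{e:eq}. Apply \eqref{e:B} with
$\rho=\min\{i_{\max},u_g/\mu\}$.
\end{proof}

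\subsection{The Effect of Current Limits and Voltage Sags}

Proposition~\ref{p:main} allows converters to enter and leave saturation
any number of times, and to be saturated at the equilibrium. If all
limits are finite and $\rho_m=i_{\max,m}$, then \eqref{e:B} involves
neither $v_g$, nor the reactive set-points, nor the skew-Hermitian part
of $D$. One tuning then covers every sag depth and every reactive
set-point, as long as the active set-points preserve the margin $\mu$.

Since the result is global, it also applies after finitely many changes
of the network and the set-points, provided that the final configuration
meets its hypotheses. Within the model, such a plant has no critical
clearing time. Ride-through rules that keep varying the set-points with
the measured voltage are not covered.

\subsection{The Necessity of the Conditions}

For a reciprocal network and a common rotation angle, $G(s)$ and $L$ are
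symmetric matrices. The sign of $\mu$ is then decisive.

\begin{proposition}[Necessity of damping]\label{p:nec}
Assume \eqref{e:standing}, $G(s)=G(s)^\top$, $L=L^\top$ and $\mu<0$.
There are reactive set-points with the following property. For any
positive integral gains and current limits, and all sufficiently small
$\|v_g\|$, no equilibrium is globally asymptotically stable.
\end{proposition}

In contrast, let $\mu>0$ and fix any reactive set-points. Then
$\Lambda^\st$ and the $\rho_m$ constructed in Appendix~\ref{a:basic} are
bounded for $v_g$ in a bounded set. Hence one choice of positive
integral gains satisfies \eqref{e:A} for all these $v_g$. Only the case
$\mu=0$ is left undecided.

\begin{proposition}[Necessity of a gain bound]\label{p:tight}
The following hold already for static reciprocal networks with $\mu>0$.
\begin{enumerate}
\item If $n=1$ and $\epsilon\,i_{\max}>2\mu$, the equilibrium is
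unstable for some $b$ and $u_g$. Thus the right side of \eqref{e:B}
cannot be multiplied by a constant greater than $4$.
\item The right side of \eqref{e:A} cannot be multiplied by a constant
greater than $3\sqrt3/2\approx2.598$, even for $n=2$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{a:nec}.

Condition (11) of~\cite{zhuang} agrees with $\mu>0$ when $q_{\rm ref}=0$
and $p_{\rm ref}>0$, and $\mu>0$ is what the argument there uses. In
general the two differ. Take $\varphi=\pi/2$, $p_{\rm ref}=0$,
$q_{\rm ref}=i_{\rm ref}=1$, line resistance $0<R_g<1$ and no current
limit. That condition holds, but $\mu=-R_g$, and the polynomial
\eqref{e:cubic} below shows instability for every $\epsilon>0$.

\section{Numerical Examples}

The figures in this section are evaluations of the bounds. We take
$\varphi_m=\pi/2$, $S_m=1$ and $0<u_g\le1$, in per unit.

The two lines simulated in~\cite{zhuang} are $0.05+\jj0.65$ and
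$0.2+\jj0.25$, so $\mu=0.95$ and $\mu=0.8$. Corollary~\ref{c:one}
certifies $\epsilon<0.45$ and $\epsilon<0.32$, respectively, for any
current limit. The value used in those simulations is $\epsilon=0.05$.

Now let $n$ equal units with $i_{\max}=1.2$ share the weaker line, whose
impedance is taken on the plant base. Give each unit a feeder
$0.01+\jj0.1$ on its own base. Then
\[
D=(0.01+\jj0.1)I+\tfrac1n(0.05+\jj0.65)\mathbf 1\mathbf 1^\top .
\]
We retain all line dynamics, so that $L=\Im D/\omega_g$, and set
$\omega_g=100\pi$\,rad/s and $k_p=20\,{\rm s}^{-1}$. The steady-state
currents $u_g/(0.94-\jj0.75)$ are nonzero and unsaturated. We find
$\mu=0.94$, $\gamma\approx1.2025$ and $\ell\approx0.0477$. By
\eqref{e:A}, the plant is globally asymptotically stable for every $n$
when $0<\epsilon\le0.59$.

\section{Conclusion}

For dCVOC converters with ideal current loops and constant set-points on
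networks satisfying \eqref{e:standing}, we have shown the following.
\begin{enumerate}
\item A positive damping margin and the size-independent bound
\eqref{e:A} make the currents converge from every state, with or without
saturation. If the steady-state currents are nonzero, the equilibrium is
globally asymptotically stable.
\item For one converter, \eqref{e:one} supplies an explicit value for
the threshold left open in~\cite{zhuang}.
\item On reciprocal networks with a common rotation angle, a negative
margin rules out global stability for some reactive set-points during
deep sags. The constants in \eqref{e:A} and \eqref{e:B} are within
factors $2.6$ and $4$ of the best constants in bounds of those forms.
\end{enumerate}
We have not determined the exact gain threshold of a given network, or
whether a bound $\kappa<c\mu$ with an absolute constant $c$ suffices for
all static networks. Inner loops and DC-link dynamics also remain to be
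included.

\appendices

\section{Proof of Proposition~\ref{p:basic}}\label{a:basic}

We first record three facts. By \eqref{e:cplx}, also where $i_m=0$,
\begin{equation}\label{e:h}
h_m=y_m-r_mx_m,\qquad y_m:=\Im(\overline{e_m}\,\dot i_m)/k_{p,m},
\end{equation}
and $\|y\|\le\|\dot i\|/\km$. Next, the vectors $\Lambda i$ allowed by
\eqref{e:lim} form the normal cone of the convex admissible set at $i$.
In particular,
\begin{equation}\label{e:cone}
\ip{i'-i}{\Lambda i}\le0\quad\text{for all admissible }i' ,
\end{equation}
so $\ip{i-i'}{\Lambda i-\Lambda'i'}\ge0$ for any two pairs satisfying
\eqref{e:lim}. Finally, if $\lambda_m(t)>0$, then $r_m^2$ is maximal at
$t$. Hence $\ip{\dot i}{\Lambda i}=0$ a.e., and
\begin{equation}\label{e:orth}
\ip{\dot i}{M\dot i}=\ip{\dot i}{f},\quad
f:=v_g+C\xi+(D-S+\jj X)i .
\end{equation}
This gives $\|\dot i\|\le\|M^{-1}\|\|f\|$, so the derivative of the
state is bounded on bounded sets.

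\emph{1) Solutions.} Fix a continuous function $x$ on $[0,\tau]$. In the
inner product given by $\diag(M,I)$, the first two equations of
\eqref{e:cl} have the form $\dot z\in a(t,z)-\mathcal N(z)$. Here
$\mathcal N$ is the normal cone of a closed convex set, and $a$ is
continuous in $t$ and affine in $z$. Such an inclusion has a unique
absolutely continuous solution from each point of the
set~\cite[Ch.~III]{brezis}. It is Lipschitz by \eqref{e:orth}. With the
initial state fixed, define
\[
(\Psi x)_m(t)=x_m(0)+T_m^{-1}\int_0^t(y_m-r_mx_m)\,dt' .
\]

The map $\Psi$ is continuous in the uniform norm. Indeed, let a sequence
of functions $x$ converge uniformly. Then $(i,\xi)$ converges uniformly,
by \eqref{e:cone} and Gronwall's inequality. The bounded derivatives
$\dot i$ converge weakly in $L^2$. By \eqref{e:orth},
$\int\ip{\dot i}{M\dot i}$ converges to its value at the limit, so they
converge strongly. Where the limit current $i_m$ is nonzero, $e_m$
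converges pointwise. On its zero set, its derivative vanishes a.e. Hence
$y_m$ converges in $L^1$, which proves continuity.

For small $\tau$, $\Psi$ maps the set of continuous functions that start
at $x(0)$ and stay within distance $1$ of it into a uniformly Lipschitz
subset of itself. Schauder's theorem gives a fixed point, which is a
local solution. Since $\ip{i}{(\jj X-\Lambda)i}\le0$, the pair $(i,\xi)$
grows at most exponentially along any solution. Then \eqref{e:h} and
\eqref{e:orth} give $\|\dot x\|\le{\rm const}\,(1+\|x\|)$ on bounded
intervals. Thus every solution extends to $[0,\infty)$.

\emph{2) Equilibria.} Equations \eqref{e:lim} and \eqref{e:eq} are the
variational inequality for the affine map $i\mapsto(S-G(0))i-v_g$ on the
admissible set. This map is strongly monotone because $\mu>0$. A
strongly monotone affine variational inequality on a nonempty closed
convex set has exactly one solution~\cite[Ch.~II]{ks}. The multipliers
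are unique because saturated currents are nonzero. At an equilibrium,
\eqref{e:h} gives $Xi=0$, and \eqref{e:cl} reduces to \eqref{e:eq}. The
converse follows by substitution.

\emph{3) Ultimate bound.} We use the strict Kalman--Yakubovich--Popov
(KYP) lemma~\cite{rantzer}, with complex data regarded as real data of
twice the dimension. Let $F$ be Hurwitz, and let $\Theta(\eta,z)$ be a
Hermitian form with $\Theta((\jj\omega I-F)^{-1}Bz,z)<0$ for all $z\ne0$
and $\omega\in\mathbb R\cup\{\infty\}$. Then there is a self-adjoint $P$
such that $\ip{P\eta}{F\eta+Bz}+\Theta(\eta,z)$ is negative definite. If
$\Theta(\eta,0)\ge0$, setting $z=0$ gives a Lyapunov inequality, so
$P\succ0$.

For any $\hat\mu\in(0,\mu)$, the lemma and \eqref{e:mu} give $P\succ0$
and $\delta>0$ with
\begin{multline}\label{e:kyp}
\ip{P\eta}{F\eta+Bz}+\ip{z}{C\eta+(D-S)z}\\
\le-\hat\mu\|z\|^2-\delta\|\eta\|^2 .
\end{multline}
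Put $E(z,\eta)=\frac12\ip{z}{Mz}+\frac12\ip{\eta}{P\eta}$. Along any
solution,
\[
\tfrac{d}{dt}E(i,\xi)\le-\hat\mu\|i\|^2-\delta\|\xi\|^2+\|v_g\|\|i\| .
\]
This yields an ultimate bound proportional to $\|v_g\|$ and independent
of the integral gains. Without $\xi$ we may take $\hat\mu=\mu$. Let
$M_{\min}$ and $M_{\max}$ be the extreme eigenvalues of $M$. The
derivative is then negative whenever $2E>M_{\max}\|v_g\|^2/\mu^2$, and
$2E\ge M_{\min}\|i\|^2$. Hence $\limsup\|i\|\le\chi\|v_g\|/\mu$.
\hfill$\square$

\section{Proof of Proposition~\ref{p:main}}\label{a:main}

The gain conditions are strict. We may therefore decrease $\mu$, and
increase $\gamma$ and all $\rho_m$, slightly while preserving the
assumed condition. We keep the same symbols. Now \eqref{e:kyp} holds
with $\hat\mu=\mu$, and the inequalities
\begin{equation}\label{e:box}
r_m\le\rho_m\quad\text{for all }m
\end{equation}
hold for large $t$ on every solution. They also hold near $i^\st$,
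because an equilibrium is itself a solution. Steps 1--4 take place on a
time interval where \eqref{e:box} holds.

Write $\tilde i=i-i^\st$, $\tilde\xi=\xi-\xi^\st$,
$r^\st_m=|i^\st_m|$ and $d=\|(\tilde i,\tilde\xi,x)\|$. Call a time
\emph{regular} if the solution is differentiable and satisfies
\eqref{e:lim} and \eqref{e:cl} there. Our Lyapunov functions contain the
velocity, as in Krasovskii's method and Krasovskii
passivity~\cite{kawano}, and may jump. For such functions,
$\dot V\le\psi$ means that $V(t_1)-V(t_0)\le\int_{t_0}^{t_1}\psi$ for
all regular $t_0<t_1$.

\emph{Step 1: The velocity estimate.} Let $(i,\xi,x)$ and
$(i',\xi',x')$ be solutions, and put $z=i-i'$ and $\eta=\xi-\xi'$.
Expanding the product gives
\[
\ip{z}{\jj Xi-\jj X'i'}=\sum_m(x_m-x_m')\,\Im(\overline{i'_m}z_m).
\]
With \eqref{e:cone} and \eqref{e:kyp}, we obtain
\begin{multline}\label{e:inc}
\tfrac{d}{dt}E(z,\eta)\le-\mu\|z\|^2-\delta\|\eta\|^2\\
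+\sum_m(x_m-x'_m)\,\Im(\overline{i'_m}z_m).
\end{multline}
Apply this to one solution evaluated at $t+\tau$ and at $t$. Integrate
between regular times, divide by $\tau^2$, and let $\tau\downarrow0$.
Dominated convergence applies because solutions are locally Lipschitz.
By \eqref{e:box}, $r_m|\dot x_m|\le\kappa\km|h_m|$. Therefore
\begin{equation}\label{e:vel}
\tfrac{d}{dt}E(\dot i,\dot\xi)\le-\mu\|\dot i\|^2
+\kappa\km\|h\|\,\|\dot i\| .
\end{equation}

\emph{Step 2: A storage function for the integrator.} Define
\[
\Phi_m=T_m\,r^\st_m\Big(\sqrt{\mu^2+x_m^2}-\mu\Big)\ge0 .
\]
Drop the index $m$ for the moment. Write $x=\mu\tan\beta$ with
$|\beta|<\pi/2$, and $\overline{i^\st}\,i=rr^\st e^{\jj\phi}$, where
$\phi$ is arbitrary if $rr^\st=0$. Then
\begin{gather*}
|\tilde i|^2=r^2+(r^\st)^2-2rr^\st\cos\phi,\\
\Im(\overline{i^\st}\,\tilde i)=rr^\st\sin\phi,\qquad
\dot\Phi=r^\st(y-rx)\sin\beta ,
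\end{gather*}
where the last equality uses \eqref{e:h}. The key identity is
\begin{multline}\label{e:key}
\frac\mu2|\tilde i|^2+\frac{y^2}{2\mu}-xrr^\st\sin\phi-\dot\Phi
=\frac{(y-\mu r^\st\sin\beta)^2}{2\mu}\\
+\frac\mu2(r-r^\st\cos\beta)^2
+\mu rr^\st\,\frac{1-\cos(\phi-\beta)}{\cos\beta}.
\end{multline}
To check it, expand the squares and use
\begin{gather*}
\mu\,(1/\cos\beta-\cos\beta)=x\sin\beta,\\
\mu\cos(\phi-\beta)/\cos\beta=\mu\cos\phi+x\sin\phi .
\end{gather*}
The right side of \eqref{e:key} is nonnegative for all $r\ge0$ and all
$x$. Now use \eqref{e:inc} with $(i',\xi',x')=(i^\st,\xi^\st,0)$. The
function $W=E(\tilde i,\tilde\xi)+\sum_m\Phi_m$ satisfies
\begin{equation}\label{e:W}
\dot W\le-\frac\mu2\|\tilde i\|^2-\delta\|\tilde\xi\|^2
+\frac{\|\dot i\|^2}{2\mu\km^2}.
\end{equation}

\emph{Step 3: The Lyapunov function under \eqref{e:A}.} Put
$g=C\tilde\xi+(D-S-\Lambda^\st)\tilde i$. By \eqref{e:net} and
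\eqref{e:eq}, $v-Si-\Lambda^\st i=g+L\dot i$. Since
$\overline{e_m}\lambda^\st_mi_m$ is real, it follows that
$\|h\|\le\|g\|+\|L\|\|\dot i\|$. Young's inequality turns \eqref{e:vel}
into
\begin{equation}\label{e:vel2}
\tfrac{d}{dt}E(\dot i,\dot\xi)\le
-\Big(\mu-\kappa\ell-\frac{\kappa\gamma}{2\mu}\Big)\|\dot i\|^2
+\frac{\kappa\mu\km^2}{2\gamma}\|g\|^2 .
\end{equation}
Apply the KYP lemma with
$2\Theta=\|C\eta+(D-S-\Lambda^\st)z\|^2-\gamma^2\|z\|^2$. It gives
$Q\succ0$ such that
\begin{equation}\label{e:Q}
\tfrac{d}{dt}\ip{\tilde\xi}{Q\tilde\xi}
\le\gamma^2\|\tilde i\|^2-\|g\|^2 .
\end{equation}
For $c>\kappa\gamma$, define
\[
V=E(\dot i,\dot\xi)
+\frac{\kappa\mu\km^2}{2\gamma}\ip{\tilde\xi}{Q\tilde\xi}+c\,\km^2W .
\]
Combining \eqref{e:W}--\eqref{e:Q} gives
\begin{multline}\label{e:VA}
\dot V\le-\Big(\mu-\kappa\ell-\frac{\kappa\gamma+c}{2\mu}\Big)
\|\dot i\|^2\\
-\frac{\mu\km^2}{2}(c-\kappa\gamma)\|\tilde i\|^2
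-c\,\km^2\delta\|\tilde\xi\|^2 .
\end{multline}
By \eqref{e:A}, the first bracket is positive when $c$ is close to
$\kappa\gamma$. Fix such a $c$.

\emph{Step 4: The Lyapunov function under \eqref{e:B}.} Here there is no
$\xi$. Let $\|z\|_\circ=(M_{\min}\ip{z}{Mz})^{1/2}$, so that
$M_{\min}\|z\|\le\|z\|_\circ\le\chi M_{\min}\|z\|$. Where $z\ne0$,
\eqref{e:inc} gives
\[
\tfrac{d}{dt}\|z\|_\circ\le-\frac\mu\chi\|z\|+\|(X-X')i'\| .
\]
This also holds a.e.\ where $z=0$, since the left side vanishes there.
Pass to the limit as in Step 1, now dividing by $\tau$, to get
\[
\tfrac{d}{dt}\|\dot i\|_\circ\le-\frac\mu\chi\|\dot i\|+\kappa\km\|h\| .
\]
Let $N=\sum_mr_m|x_m|$. By \eqref{e:h},
\[
\|h\|\le\frac{\|\dot i\|}{\km}+N,\quad
\frac{d}{dt}\sum_mT_m|x_m|\le\frac{\sqrt n\,\|\dot i\|}{\km}-N .
\]
Thus $V=\|\dot i\|_\circ+c\,\km\sum_mT_m|x_m|$ satisfies
\begin{equation}\label{e:VB}
\dot V\le-\Big(\frac\mu\chi-\kappa-c\sqrt n\Big)\|\dot i\|
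-(c-\kappa)\km N .
\end{equation}
By \eqref{e:B}, both brackets are positive for $c$ slightly above
$\kappa$. Moreover, \eqref{e:cl} and \eqref{e:eq} give
$(S-D)\tilde i+\Lambda i-\Lambda^\st i^\st=\jj Xi-M\dot i$. Pairing this
with $\tilde i$ and using \eqref{e:cone}, we obtain
\begin{equation}\label{e:err}
\mu\|\tilde i\|\le\|M\dot i\|+N .
\end{equation}

\emph{Step 5: Convergence.} In both cases $V\ge0$. Hence $\tilde i$ and
$\dot i$ lie in $L^p(0,\infty)$, with $p=2$ by \eqref{e:VA} or $p=1$ by
\eqref{e:VB} and \eqref{e:err}. The function $\|\tilde i\|^p$ and its
derivative are integrable, so $\tilde i\to0$. Since $F$ is Hurwitz,
$\tilde\xi\to0$.

From now on let all $r^\st_m>0$. At regular times where \eqref{e:box}
holds, there are constants $c_1,c_2>0$ with
\begin{equation}\label{e:sand}
c_1\min\{d,d^2\}\le V\le c_2\,(\|\dot i\|+d)^p .
\end{equation}
In Step 3 this follows from the form of $\Phi_m$ and from
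$\dot\xi=F\tilde\xi+B\tilde i$. In Step 4 it follows from \eqref{e:err}.

For large $t$ we have $r_m\ge r^\st_m/2$. Then \eqref{e:VB} gives
$\dot V\le-\sigma V$ for some $\sigma>0$. In the case of Step 3, note
that \eqref{e:h} implies
\[
\tfrac{d}{dt}\,T_mx_m^2\le-r_mx_m^2+y_m^2/r_m .
\]
After adding a small positive multiple of $\sum_mT_mx_m^2$ to $V$,
\eqref{e:VA} again gives $\dot V\le-\sigma V$. In both cases $V$ is
nonincreasing on regular times, so
$(1+\sigma(t_1-t_0))V(t_1)\le V(t_0)$. Iterating shows that $V$ decays
exponentially. By \eqref{e:sand} and continuity, so does $d$.

\emph{Step 6: Lyapunov stability.} Near a saturated equilibrium the
velocity need not be small, so $V$ need not be small initially. We show
that it becomes small quickly. Let $d(0)\le\tau^2$ with $\tau$ small.
Derivatives are bounded while $d\le1$. Hence $d=O(\tau)$ and
$f=\Lambda^\st i^\st+O(\tau)$ on $[0,\tau]$, uniformly over solutions.
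By \eqref{e:orth} and \eqref{e:cone},
\begin{align*}
\int_0^\tau\ip{\dot i}{M\dot i}\,dt
&=\ip{i(\tau)-i(0)}{\Lambda^\st i^\st}+O(\tau^2)\\
&\le\ip{i^\st-i(0)}{\Lambda^\st i^\st}+O(\tau^2)=O(\tau^2).
\end{align*}
So $\|\dot i(t_0)\|^2=O(\tau)$ at some regular $t_0\in(0,\tau)$, and
$V(t_0)=O(\sqrt\tau)$ by \eqref{e:sand}.

Take any $d_0\in(0,1)$ so small that $d\le d_0$ implies \eqref{e:box}.
Choose $\tau$ so small that $d<d_0$ on $[0,\tau]$ and
$V(t_0)<c_1d_0^2/4$. After $t_0$, and as long as $d\le d_0$, the
function $V$ does not increase. Then \eqref{e:sand} gives $d\le d_0/2$.
By continuity $d$ never reaches $d_0$. This proves stability, and Step 5
gives global attraction. \hfill$\square$

\section{Proofs of Propositions~\ref{p:nec} and~\ref{p:tight}}
\label{a:nec}

\begin{proof}[Proof of Proposition~\ref{p:nec}]
The use of symmetry below is akin to the known fact that the structured
singular value of a reciprocal matrix, for diagonal complex
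perturbations, equals its norm~\cite{yamamoto}.

Let $\Delta(s)=sM+S-G(s)$. A zero of $\det\Delta$ with $\Re s>0$ is an
eigenvalue of the linear $(i,\xi)$ system obtained by setting
$X=\Lambda=0$. The matrix $M$ is real and $\Delta(s)$ is symmetric.
Hence $\He\Delta(s)$ is the entrywise real part $\Re\Delta(s)$, which
does not depend on the reactive set-points.

Since $\mu<0$, some $\Re\Delta(\jj\omega_1)$ has a negative eigenvalue.
On the other hand, $\Re\Delta(\sigma+\jj\omega_1)\succ0$ for large
$\sigma$. So there are $s_1$ with $\Re s_1>0$ and a real vector
$\psi\ne0$ with $\Re\Delta(s_1)\psi=0$. Let $J$ be the support of
$\psi$. For $m\in J$, choose $q^{\rm ref}_{\varphi,m}$ so that
$(\Im\Delta(s_1)\psi)_m=0$. Then $\det\Delta_{JJ}(s_1)=0$.

Give any remaining reactive set-points a common value $q$. As
$q\to\infty$,
\[
(\jj q)^{|J|-n}\det\Delta(s)\to\det\Delta_{JJ}(s)
\]
locally uniformly on $\Re s>0$. The limit is not identically zero,
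because $M_{JJ}\succ0$. By Hurwitz's theorem on zeros of analytic
functions, $\det\Delta$ has a zero with $\Re s>0$ for large $q$. A small
common shift of all reactive set-points keeps such a zero and makes
$\Delta(0)$ invertible. Fix these set-points.

For small $v_g$, the point with $i^\st=\Delta(0)^{-1}v_g$,
$\xi^\st=-F^{-1}Bi^\st$ and $x=0$ is an unsaturated equilibrium. If some
$i^\st_m=0$, varying $x_m$ gives further equilibria, so none is globally
asymptotically stable. Otherwise the vector field is smooth near this
equilibrium. The state $x$ enters it only through $\jj Xi$, so the
corresponding Jacobian columns are $O(\|v_g\|)$. The other columns stay
bounded, because the variation of $e_m$ is multiplied by
$v^\st_m-S_mi^\st_m=0$. As $v_g\to0$, the characteristic polynomial
therefore tends to $s^n$ times that of the real form of the linear
$(i,\xi)$ system. Thus the equilibrium is unstable for small $v_g$. Its
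existence prevents any other equilibrium from being globally attracting.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tight}]
Consider a static network with equal gains, and an unsaturated
equilibrium at which all currents have magnitude $r^\st>0$. Put
$U=\diag(i^\st_m/r^\st)$, $A=U^{\mathsf H}(S-D)U$ and
$\kappa_\st=\epsilon r^\st$. In the variables $z=U^{\mathsf H}\tilde i$
and $w=r^\st x$, and the time $k_pt$, the linearization is
\begin{equation}\label{e:lin}
z'=-Az+\jj w,\qquad w'=-\kappa_\st\Im(Az).
\end{equation}

1) For $n=1$ we have $A=\mu-\jj b$, and the characteristic polynomial is
\begin{equation}\label{e:cubic}
s^3+2\mu s^2+(\mu^2+b^2+\kappa_\st\mu)s+\kappa_\st(\mu^2+b^2).
\end{equation}
It has a root with positive real part if $\mu<0$. For $\mu>0$, the
Routh--Hurwitz criterion gives such a root when
$\kappa_\st(b^2-\mu^2)>2\mu(\mu^2+b^2)$. Choose $r^\st<i_{\max}$ with
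$\epsilon r^\st>2\mu$, then $b$ large, and finally $u_g=r^\st|A|$.

2) Take $\varphi_m=\pi/2$ and
\[
S=(1+2\jj)I,\quad
D=\jj\begin{bmatrix}2&\sqrt2\\ \sqrt2&2\end{bmatrix},\quad
i^\st=r^\st\begin{bmatrix}1\\ \jj\end{bmatrix},
\]
with $v_g=(S-D)i^\st$. Then $\mu=1$, $\gamma=\sqrt3$ and $\ell=0$. The
matrix $A$ is real, with eigenvalues $a=1\pm\jj\sqrt2$. In \eqref{e:lin}
the pair $(\Im z,w)$ decouples, and its characteristic polynomial is
\[
\prod_a(s^2+as+\kappa_\st a)
=s^4+2s^3+(2\kappa_\st+3)s^2+6\kappa_\st s+3\kappa_\st^2 .
\]
The third Hurwitz determinant is $12\kappa_\st(3-2\kappa_\st)$, so the
equilibrium is unstable for $\kappa_\st>3/2$. Take $\kappa_\st$ slightly
above $3/2$ and $\rho_m=i_{\max,m}$ slightly above $r^\st$. Then
$\kappa\gamma/\mu^2$ is arbitrarily close to $3\sqrt3/2$.
\end{proof}

\end{document}
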